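\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Undecidability of Model Checking One Linear Equation between Probabilities at Different Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van der Meyden and Patra showed that it is undecidable whether there are times at which the state probabilities of a fixed Markov chain satisfy a given polynomial equation. We show that the degree of the equation can be lowered to one. For an explicit chain with six states and a fixed, large number $k$, it is undecidable whether there are times $t_1,\ldots,t_k$ at which the state probabilities satisfy a single given linear equation. When the chain is the input, model checking is undecidable for the fixed formula
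$\exists t_1\ldots t_k\,(\Pr(p(t_1))+\cdots+\Pr(p(t_k))=k/2)$.
The method also shows that, for some fixed $k'$, no algorithm decides whether $k'$ terms of a given integer linear recurrence sequence can sum to zero. On the six-state chain, the problem becomes decidable if the equation is replaced by an inequality.
\end{abstract}

\section{Introduction}

In probabilistic model checking, a system is described by a finite Markov chain, and the task is to determine whether it meets a specification written in a logic of time and probability. Specifications about an agent's uncertainty differ from the more usual ones in that they concern the distribution over states at a given time. They often compare the distributions at several times.

Even one unknown time leads to a hard problem. Asking whether some proposition ever has probability exactly $c$ amounts to the Skolem problem for linear recurrences \cite{AAOW15}. Beauquier, Rabinovich and Slissenko \cite{BRS06} avoid this difficulty by excluding a small set of thresholds. In the other direction, van der Meyden and Patra \cite{MP15} introduced \emph{mixed-time polynomial atomic probability formulas}. These assert that there are times at which a polynomial in the probabilities of atomic propositions vanishes. They proved that such formulas have an undecidable model checking problem on a fixed chain with four states.

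Their proof turns each product in a Diophantine equation into a product of probabilities. One might therefore hope to escape undecidability by allowing only linear combinations of probabilities, as in the logic of Fagin and Halpern \cite{FH94}. A linear formula asks for a solution of a single equation
\[ u_1(t_1)+\cdots+u_k(t_k)=c, \]
in which the $u_i$ are bounded rational sequences and no summand involves two unknowns.

Our contribution is to show that this case is already undecidable. The chain can be fixed, with six states and eigenvalues $1$, $\frac12$, $\frac13$ and $\frac19$. The number of time variables can be fixed as well, although it is large. Thus the degree in the theorem of \cite{MP15} can be reduced as far as possible, at the cost of two more states. We may instead fix the formula and let the chain vary. In that case one proposition suffices, and all coefficients can be taken to be $1$.

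Equations of this shape have also been studied in number theory. Derksen and Masser \cite{DM15} proved them undecidable for general linear recurrences in characteristic zero. Our result places the undecidability inside one explicit five-dimensional space of rational sequences, all of which tend to zero. A variant of the proof applies to integer sequences.

Section~\ref{sec:lang} defines the formulas and the chains. Section~\ref{sec:relating} shows how one linear equation can carry a whole system of arithmetic constraints. Section~\ref{sec:results} derives the undecidability results and two decidable variants, and Section~\ref{sec:concl} lists some open questions. We compare with earlier work as the relevant results arise.

\section{Probabilities at Several Times}\label{sec:lang}

\subsection{Markov Chains and Mixed-Time Formulas}

We write $\Nat=\{0,1,2,\ldots\}$. A \emph{chain} is a tuple $M=(S,PI,PT,\pi)$. Here $S$ is a finite set of states, the row vector $PI$ is a rational distribution on $S$, the matrix $PT$ is rational and stochastic, and $\pi$ assigns a set of atomic propositions to each state. The probability of proposition $p$ at time $t\in\Nat$ is
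\[ \Pr(p(t))=\sum_{s\,:\,p\in\pi(s)} (PI\cdot PT^{\,t})(s). \]
In \cite{MP15} a chain also has observation functions for agents. We omit these, since they do not affect $\Pr(p(t))$. This number is also the subjective probability of $p$ at time $t$ for an agent whose observation is constant, under both the clock and the synchronous perfect recall semantics.

A \emph{mixed-time linear formula} is a sentence
\[ \exists t_1\ldots t_k\,\bigl(c_1\Pr(p_1(t_{i_1}))+\cdots+c_n\Pr(p_n(t_{i_n}))=c\bigr), \]
where $c,c_1,\ldots,c_n$ are rational and the $p_j$ are atomic propositions. We write $M\models\psi$ if the equation in $\psi$ has a solution in $\Nat^k$. These are the mixed-time polynomial atomic probability formulas of \cite{MP15} of degree at most one.

Let $V(M)$ be the rational vector space spanned by the sequences $t\mapsto\Pr(p(t))$. Collecting the terms for each time variable, we may identify a mixed-time linear formula with an equation $\sum_i u_i(t_i)=c$ in which every $u_i$ lies in $V(M)$.

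\subsection{Chains with Six States}

Let $P,Q\ge2$ be coprime integers. We say that $M$ has \emph{type $(P,Q)$} if $V(M)$ contains the five sequences
\[ P^{-t},\qquad tP^{-t},\qquad t^2P^{-t},\qquad Q^{-t},\qquad Q^{-2t}. \]
Our main example is the chain $M_6$ given by
\[
PI=\bigl(\tfrac13,0,0,\tfrac13,\tfrac13,0\bigr),\qquad
PT=\begin{pmatrix}
1/2&1/2&0&0&0&0\\
0&1/2&1/2&0&0&0\\
0&0&1/2&0&0&1/2\\
0&0&0&1/3&0&2/3\\
0&0&0&0&1/9&8/9\\
0&0&0&0&0&1
\end{pmatrix},
\]
in which each state is named by a proposition true at that state only.

\begin{lemma}\label{lem:chains}
The chain $M_6$ has type $(2,3)$. Moreover, for each $\delta>0$ there is a six-state chain of some type $(P,Q)$ whose transition probabilities all lie within $\delta$ of $1/6$.
\end{lemma}

\begin{proof}
At time $t$, the first three states of $M_6$ have probabilities $\frac13\binom tj2^{-t}$ for $j=0,1,2$. The next two have probabilities $\frac13 3^{-t}$ and $\frac13 9^{-t}$. This proves the first claim.

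For the second, let $R$ be an invertible rational $6\times6$ matrix whose first row is the uniform distribution and whose other rows each sum to zero. Scale the other rows so that $PI=(1,1,0,0,1,1)R$ is positive. Let $U$ be the $3\times3$ matrix with ones just above the diagonal and zeros elsewhere. Put $P=2^n$, $Q=3^n$ and
\[ PT=R^{-1}\,\mathrm{diag}\bigl(1,\;P^{-1}(I+U),\;Q^{-1},\;Q^{-2}\bigr)\,R. \]
The rows of $PT$ sum to $1$, and all its entries tend to $1/6$ as $n$ grows. Also
\[ PI\cdot PT^{\,t}\cdot R^{-1}=\bigl(1,\;P^{-t},\;tP^{-t},\;\tbinom t2P^{-t},\;Q^{-t},\;Q^{-2t}\bigr). \]
So it suffices to take $n$ large and to name each state by a proposition.
\end{proof}

\subsection{Discussion}

Linear formulas express questions about expectations. For example, $\Pr(p(t_1))+\cdots+\Pr(p(t_k))$ is the expected number of inspections that find $p$ true, if the system is inspected at times $t_1,\ldots,t_k$. A linear formula can ask whether some schedule of inspections gives this expectation a prescribed value.

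The reduction in \cite{MP15} represents an integer $t$ by the quantities $2^{-t}$ and $t2^{-t}$, obtained from a repeated eigenvalue. We borrow this use of a repeated eigenvalue. However, that reduction needs products even to add two integers, since $t_1+t_2$ appears in the form $t_12^{-t_1}\cdot2^{-t_2}+2^{-t_1}\cdot t_22^{-t_2}$. Products are also what allows several equations to be merged into a sum of squares. We need other ways to add, to multiply and to form conjunctions.

\section{Relating Arithmetic to Linear Equations}\label{sec:relating}

We represent integers $x_i$ as small differences between large times. One large time determines a number $N$ whose nonzero digits, in a suitable base, occur at the places $x_i$. The digits of $N^2$ then occur at the places $x_i+x_l$, and this provides addition. Multiplication comes from a divisibility argument. For conjunction, we arrange that different equations occupy distant ranges of digits.

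\subsection{Sum and Power Constraints}

A \emph{system} has unknowns $x_0,\ldots,x_r$ ranging over $\Nat$, with $x_0=0$. It consists of finitely many \emph{sum constraints} $x_i+x_l=x_n$ and finitely many \emph{power constraints}
\[ \sum_{i\in I}(\alpha_ix_i+\beta_i)B^{x_i}=0, \]
where $I\subseteq\{0,\ldots,r\}$ and $\alpha_i,\beta_i\in\Int$. The integer base $B$ is a parameter.

We first show that such constraints define squaring. The proof rests on the congruence $(X^g-1)/(X-1)\equiv g \pmod{X-1}$. This is a familiar tool in work on Hilbert's tenth problem; see for example Pheidas \cite{Phe87}. Dong \cite{Don24} uses a related device to obtain squaring from linear equations over $\Int[X,X^{-1}]$.

\begin{lemma}\label{lem:square}
Let $B\ge4$ and $a,b\in\Nat$. Then $b=a^2$ iff there are $n,e,f\in\Nat$ such that
\begin{gather}
(n+2a)B^{n+2a}-2(n+a-1)B^{n+a}+nB^n-2B^{n+a+b}=0,\label{eq:sq1}\\
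eB^e-B^{e+a}=0,\qquad 3b+f=e.\label{eq:sq2}
\end{gather}
\end{lemma}

\begin{proof}
Put $X=B^a$. The conditions (\ref{eq:sq2}) can be met iff $3b\le X$. After division by $B^n$, equation (\ref{eq:sq1}) reads
\begin{equation}\label{eq:sq3}
n(X-1)^2+2aX(X-1)=2X(B^b-1).
\end{equation}
For $a=0$ this says that $b=0$, and the claim follows. Assume $a\ge1$, so that $X\ge4$.

Suppose that (\ref{eq:sq3}) holds and $3b\le X$. Write $b=ag+\rho$ with $0\le\rho<a$. Reducing (\ref{eq:sq3}) modulo $X-1$ shows that $X-1$ divides $2(B^\rho-1)$. Since $0\le2(B^\rho-1)<X-1$, we have $\rho=0$. Dividing (\ref{eq:sq3}) by $X-1$ now gives
\[ n(X-1)+2aX=2X\sum_{i<g}X^i, \]
so $2a\equiv2g\pmod{X-1}$. We have $2a<X-1$ and $2g\le2X/3<X-1$. Hence $g=a$ and $b=a^2$.

Conversely, let $b=a^2$. Then $3b\le4^a\le X$, and the natural number $n=2X\sum_{i<a}(X^i-1)/(X-1)$ satisfies (\ref{eq:sq3}).
\end{proof}

Fix a recursively enumerable set $\mathcal H\subseteq\Nat$ that is not recursive. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there are polynomials $F_1,F_2$ with coefficients in $\Nat$ such that $\nu\in\mathcal H$ iff $F_1(\nu,\mathbf z)=F_2(\nu,\mathbf z)$ has a solution $\mathbf z$ in natural numbers.

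\begin{lemma}\label{lem:system}
From $\nu\in\Nat$ one can compute a system $\Sigma_\nu$ with the following properties.
\begin{enumerate}
\item[(a)] For each $B\ge2$, the system is solvable iff $\nu\in\mathcal H$. If it is solvable, it has solutions with $\max_ix_i$ arbitrarily large.
\item[(b)] For each $i$ in the index set of a power constraint, and each $l\in\{0,\ldots,r\}$, there are designated indices $i',l'$ for which one of the following holds. Either the sum constraints imply $x_{i'}=2x_i$ and $x_{l'}=2x_l$ (the \emph{doubling case}), or they imply $2x_{i'}=x_i$ and $2x_{l'}=x_l$ (the \emph{halving case}).
\item[(c)] The systems $\Sigma_\nu$ differ from one another only in the values of the coefficients $\beta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By naming intermediate values, write $F_1(\nu,\mathbf z)=F_2(\nu,\mathbf z)$ as a conjunction of additions, squarings and equations $z=c$ with $c$ constant. Products are removed using $(y+z)^2=y^2+z^2+2yz$. The input $\nu$ occurs only as one of the constants. Express $z=c$ as $(z-c)B^z=0$. Express each squaring by Lemma~\ref{lem:square}, using sum constraints to name the exponents. Finally, add an unknown that occurs in no constraint. The resulting system satisfies (c), and satisfies (a) for every base at least $4$.

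Next, for each unknown $z$ other than $x_0$, add unknowns $z',z''$ with the constraints $z+z=z'$ and $z'+z'=z''$. Replace each power constraint $\sum_i(\alpha_iz_i+\beta_i)B^{z_i}=0$ by
\[ \sum_i(\alpha_iz_i'+2\beta_i)B^{z_i'}=0. \]
The new system in base $B$ is equivalent to the old one in base $B^2$, so (a) and (c) hold.

Power constraints now involve only unknowns of the form $z'$, and each of these has both a half and a double among the unknowns. If $x_l$ is of the form $z''$, it has a half, and we use the halving case. Every other $x_l$ has a double, $x_0$ being its own double, and we use the doubling case. This gives (b).
\end{proof}

\subsection{From a System to One Equation}

Consider $\Sigma_\nu$, with unknowns $x_0,\ldots,x_r$. Number its power constraints $1,\ldots,H$, and let the $h$-th have index set $I_h$ and coefficients $\alpha_{hi},\beta_{hi}$. Put
\[ J=2H+1,\qquad d_i=3^{3^i},\qquad D=\sum_{i=0}^rd_i,\qquad W=D^2+1. \]
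Let $B$ be any integer with $B>W^{J+1}$, and put $m=B-1$. None of these choices depends on $\nu$.

Put $c_{ii}=d_i^2$, and $c_{il}=2d_id_l$ for $i<l$, so that $\sum_{i\le l}c_{il}=D^2$. Each $c_{il}$ has just one nonzero ternary digit, at place $3^i+3^l$, and these places are distinct. Hence \emph{distinct sets of the numbers $c_{il}$ have distinct sums}.

Fix a sign $\eps\in\{-1,+1\}$. We will use $\eps=-1$ for Markov chains and $\eps=+1$ for integer sequences. All variables below range over $\Nat$. The principal variable is $T$, and we abbreviate $N=mT+D$.

We define expressions $E_0,\ldots,E_J$, called \emph{blocks}, each with its own variables $s^{(j)}$. The \emph{digit blocks} are
\begin{align*}
E_0&=NB^{\eps T}-\sum_{i=0}^rd_iB^{\eps s^{(0)}_i},\\
E_j&=N^2B^{\eps2^jT}-\sum_{0\le i\le l\le r}c_{il}B^{\eps s^{(j)}_{il}}\qquad(j\text{ odd}).
\end{align*}
For odd $j$ we regard $s^{(j)}_{li}$ as another name for $s^{(j)}_{il}$. The \emph{test blocks}, for $j=2h$ with $1\le h\le H$, are
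\begin{align*}
E_j={}&\sum_{i\in I_h}m\Bigl(\eps\alpha_{hi}\bigl(ms^{(j)}_{i0}+2^jD\bigr)+m\beta_{hi}\Bigr)B^{\eps s^{(j)}_{i0}}\\
&-\sum_{i\in I_h}\sum_{l=0}^r m\,\eps\,\alpha_{hi}\,2^jd_l\,B^{\eps s^{(j)}_{il}}.
\end{align*}

The intended relation between the variables and the unknowns $x_i$ is
\begin{equation}\label{eq:intended}
N=\sum_{i=0}^rd_iB^{x_i},\qquad s^{(0)}_i=T+\eps x_i,\qquad s^{(j)}_{il}=2^jT+\eps(x_i+x_l).
\end{equation}
If (\ref{eq:intended}) holds with $x_0=0$, then every digit block vanishes. In a test block we then have $ms^{(j)}_{i0}+2^jD=2^jN+\eps mx_i$. The double sum cancels the contribution of $2^jN$, leaving
\begin{equation}\label{eq:test}
E_j=m^2B^{\eps2^jT}\sum_{i\in I_h}(\alpha_{hi}x_i+\beta_{hi})B^{x_i}\qquad(j=2h).
\end{equation}

Our single equation is
\begin{equation}\label{eq:main}
\sum_{j=0}^JW^jE_j=0.
\end{equation}
A \emph{term} of this equation is one of the displayed summands of some $E_j$, with its sign, multiplied by $W^j$. It has the form $\kappa B^{\eps y}$. The \emph{position} $y$ is either $2^jT$ or one of the variables $s^{(j)}$. The coefficient $\kappa$ is an integer, given by a rational polynomial of degree at most $2$ in $y$.

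Let $K$ be the number of terms. Compute $C$ such that every term satisfies $|\kappa|\le C(y+1)^2$, and then compute $T_0\ge1$ such that
\begin{equation}\label{eq:T0}
KC\,(2^{J+1}T+1)^2<B^{T/(5(K+1))}\qquad\text{for all }T\ge T_0.
\end{equation}
We impose the following side conditions, called \emph{links}. They will be eliminated later.
\begin{enumerate}
\item[(L1)] $T=T'+T_0$, where $T'$ is a new variable, and $s^{(0)}_0=T$.
\item[(L2)] $s^{(1)}_{il}=s^{(1)}_{0n}$ for each sum constraint $x_i+x_l=x_n$.
\item[(L3)] For each variable $s^{(j)}_{il}$ of a test block, take $i',l'$ from Lemma~\ref{lem:system}(b). We require $s^{(j+1)}_{i'l'}=2s^{(j)}_{il}$ in the doubling case, and $s^{(j)}_{il}=2s^{(j-1)}_{i'l'}$ in the halving case.
\end{enumerate}

The links alone do not keep the positions of block $j$ near $2^jT$, so terms from different blocks might cancel. The next lemma excludes this.

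\begin{lemma}\label{lem:separate}
If the links and equation (\ref{eq:main}) hold, then $E_j=0$ for every $j$.
\end{lemma}

\begin{proof}
Call a real number $\theta$ a \emph{cut} if it is not the position of a term, and the terms with positions below $\theta$ sum to zero.

\emph{Step 1: every open interval of length $T/5$ inside $[0,2^{J+1}T]$ contains a cut.} There are at most $K$ positions, so the interval has a subinterval $(a,b)$ that contains no position and has $b-a\ge T/(5(K+1))$. By (L1) and (\ref{eq:T0}),
\[ KC(b+1)^2<B^{b-a}. \]
Let $S_-$ be the sum of the terms with positions at most $a$, and let $S_+$ be the sum of the others. Then $S_-=-S_+$.

If $\eps=+1$, then $S_+$ is an integer multiple of $B^{\lceil b\rceil}$, whereas
\[ |S_-|\le KC(b+1)^2B^a<B^b. \]
If $\eps=-1$, then $S_-$ is an integer multiple of $B^{-\lfloor a\rfloor}$. Since $B\ge8$, the function $(y+1)^2B^{-y}$ decreases for real $y\ge0$, so
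\[ |S_+|\le KC(b+1)^2B^{-b}<B^{-a}. \]
In both cases $S_-=S_+=0$, and every point of $(a,b)$ is a cut.

\emph{Step 2: all terms of a digit block lie on the same side of any cut.} Take the vanishing sum of the terms below a cut, multiply it by a power of $B$ that makes all exponents nonnegative, and reduce modulo $m$. We have $B\equiv1$ and $N\equiv D$, and every coefficient in a test block is divisible by $m$. Therefore
\[ \sum_jW^j\sigma_j\equiv0\pmod m, \]
where $j$ ranges over the digit blocks and $\sigma_j$ is defined as follows. Label the terms of block $0$ by $D,-d_0,\ldots,-d_r$, and label those of an odd block by $D^2$ and the numbers $-c_{il}$. Then $\sigma_j$ is the sum of the labels of the terms of block $j$ below the cut.

Since $|\sigma_j|\le W-1$, we have $|\sum_jW^j\sigma_j|<W^{J+1}\le m$. So this sum is zero. It follows that every $\sigma_j$ is zero, since the first nonzero one would be divisible by $W$. In each digit block the labels sum to zero, one is positive and the rest are negative. Thus $\sigma_j=0$ means that all or none of the block lies below the cut.

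\emph{Step 3: the blocks are separated by cuts.} Digit block $j$ has a term at position $2^jT$. By Step 1, there are cuts in $(2^jT-T/5,\,2^jT)$ and in $(2^jT,\,2^jT+T/5)$. By Step 2, all positions of the block are within $T/5$ of $2^jT$. By (L3), all positions of a test block $j$ are then within $2T/5$ of $2^jT$.

For $j<J$, the interval $(2^jT+2T/5,\;2^jT+3T/5)$ therefore lies above all positions of blocks $0,\ldots,j$ and below all other positions. It contains a cut, so $\sum_{i\le j}W^iE_i=0$. The same holds for $j=J$ by (\ref{eq:main}). Taking differences proves the lemma.
\end{proof}

\begin{propn}\label{prop:one}
For either sign $\eps$, equation (\ref{eq:main}) and the links have a common solution in $\Nat$ iff $\nu\in\mathcal H$.
\end{propn}

\begin{proof}
Suppose that $\nu\in\mathcal H$. Choose a solution of $\Sigma_\nu$ in base $B$ with $\max_ix_i\ge T_0$, and put
\[ T=\sum_id_i\,\frac{B^{x_i}-1}{B-1}. \]
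Then $N=\sum_id_iB^{x_i}$ and $T\ge3\max_ix_i$. Put $T'=T-T_0$ and define the other variables by (\ref{eq:intended}). All these values are natural numbers. The links hold because of the sum constraints and Lemma~\ref{lem:system}(b). The digit blocks vanish, and the test blocks vanish by (\ref{eq:test}).

Conversely, take a common solution. By Lemma~\ref{lem:separate}, every block vanishes. Define integers $x_i=\eps(s^{(0)}_i-T)$. Then $x_0=0$ by (L1), and $E_0=0$ gives $N=\sum_id_iB^{x_i}$. If some $x_i$ were negative, the summands with negative exponents would have a total in $(0,D/B]\subset(0,1)$, and $N$ would not be an integer. So all $x_i$ lie in $\Nat$.

For odd $j$, the equation $E_j=0$ gives
\[ \sum_{i\le l}c_{il}B^{x_i+x_l}=N^2=\sum_{i\le l}c_{il}B^{\eps(s^{(j)}_{il}-2^jT)}. \]
Since $\sum c_{il}=D^2<B$, neither sum produces a carry in base $B$. At each place, the coefficients $c_{il}$ occurring there on the left thus have the same sum as those occurring there on the right. Distinct sets of coefficients have distinct sums, so each $c_{il}$ occurs at the same place on both sides. This proves (\ref{eq:intended}) for all odd $j$.

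Now (L2) shows that the $x_i$ satisfy the sum constraints. Lemma~\ref{lem:system}(b) therefore applies, and (L3) yields (\ref{eq:intended}) for the variables of the test blocks. By (\ref{eq:test}), the $x_i$ also satisfy the power constraints. Hence $\nu\in\mathcal H$.
\end{proof}

\subsection{Combining the Links}

For a fixed chain, the links must also be expressed using the available sequences. We begin with a standard gap argument, of the kind used for arithmetic with a predicate for powers \cite{Sem80}.

\begin{lemma}\label{lem:gap}
Let $Q\ge2$ and $A\ge1$ be integers. Suppose that $\sum_{i=1}^nc_iQ^{a_i}=0$, where $a_i,c_i\in\Int$ and $|c_i|\le A$. Then the summands can be partitioned into groups, each with sum zero, such that exponents in the same group differ by at most $n\lceil\log_2(nA)\rceil$.
\end{lemma}

\begin{proof}
Sort the exponents, and begin a new group whenever consecutive exponents $a<a'$ differ by more than $\lceil\log_2(nA)\rceil$. The sum of all summands before such a break has absolute value at most $nAQ^a<Q^{a'}$. It is the negative of the remaining sum, which is an integer multiple of $Q^{a'}$. Hence it is zero.
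\end{proof}

\begin{lemma}\label{lem:weights}
Given $Q\ge2$ and $n\ge1$, one can compute positive integers $w_1,\ldots,w_n$ such that, for all integers $a_e,b_e$,
\[ \sum_{e=1}^nw_e\bigl(Q^{a_e}-Q^{b_e}\bigr)=0\quad\text{iff}\quad a_e=b_e\text{ for all }e. \]
\end{lemma}

\begin{proof}
For a positive integer $A$, put $L=2n\lceil\log_2(2nA)\rceil$. Consider the linear forms $\sum_e(\xi_e-\zeta_e)X_e$ with all $\xi_e,\zeta_e\in\{0,1,Q,\ldots,Q^L\}$. There are at most $(L+2)^{2n}$ of them, and each nonzero one vanishes at no more than $A^{n-1}$ points of $\{1,\ldots,A\}^n$. Choose $A$ with $(L+2)^{2n}<A$. A finite search then finds a point $w$ of this cube at which none of the nonzero forms vanishes.

Suppose that $\sum_ew_e(Q^{a_e}-Q^{b_e})=0$, and partition the $2n$ summands by Lemma~\ref{lem:gap}. After division by its least power of $Q$, each group is one of our forms evaluated at $w$. The group has sum zero, so the form is identically zero. Restoring the powers of $Q$ and adding, we find that $\sum_e(Q^{a_e}-Q^{b_e})X_e$ is identically zero. So $a_e=b_e$ for all $e$. The converse is clear.
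\end{proof}

\section{Undecidability Results}\label{sec:results}

\subsection{Background}

Every member of $V(M)$ is a rational linear recurrence sequence. With one time variable, model checking linear formulas is thus an instance of the Skolem problem, which asks whether such a sequence has a zero. There is also a reduction in the opposite direction \cite{AAOW15}. Several proofs that the Skolem problem is decidable were announced in December 2026, including \cite{Bac26,JH26}. We do not use them.

Cerlienco, Mignotte and Piras \cite{CMP87} conjectured that solvability of
\begin{equation}\label{eq:cmp}
u_1(t_1)+\cdots+u_k(t_k)=0
\end{equation}
for given linear recurrences $u_i$ is undecidable when $k$ is large; see also \cite{AB12}. Derksen and Masser \cite{DM15} proved undecidability in characteristic zero with $k=557844$. This is the closest earlier result to ours. As we understand their construction, it uses polynomial sequences with algebraic coefficients, whose linear independence over the rationals lets one equation stand for many. The sequences of a chain are rational and bounded, so these means are not available here.

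Nor does a result about unbounded sequences transfer to chains in the usual way. With one variable, replacing $u(t)$ by $\rho^tu(t)$ for a small $\rho>0$ makes the sequence decay and preserves its zeros. In (\ref{eq:cmp}), the summands would acquire different factors $\rho^{t_i}$, and the solutions would change.

\subsection{A Fixed Chain}

\begin{theorem}\label{thm:chain}
Let $M$ be a chain of type $(P,Q)$, for coprime integers $P,Q\ge2$. There is a number $k$ such that it is undecidable, given a mixed-time linear formula $\psi$ with $k$ time variables and right-hand side $0$, whether $M\models\psi$. In particular, this holds for the six-state chain $M_6$.
\end{theorem}

\begin{proof}
We reduce from membership in $\mathcal H$. The idea is to write equation (\ref{eq:main}) with powers of $P$ and the links with powers of $Q$. Coprimality then prevents the two parts from cancelling.

Apply Proposition~\ref{prop:one} with $\eps=-1$ and $B=P^q$, where $q$ is a fixed power of two with $P^q>W^{J+1}$. Consider a term $\kappa B^{-y}$ of (\ref{eq:main}). The number $qy$ is a variable multiplied by a power of two. By adding new variables and new links of the form $z=2z'$, we obtain a variable $\tau$ that the links force to equal $qy$. Rewrite the term as $f(\tau)P^{-\tau}$, where $f$ is a rational polynomial of degree at most $2$.

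Let $S_P$ be the sum of the rewritten terms, multiplied by a positive integer that clears the denominators of the polynomials $f$. When the links hold, $S_P=0$ is equivalent to (\ref{eq:main}). Whether or not they hold, $S_P\in\Int[1/P]$.

List all links, old and new, as $a_e=b_e$ for $e=1,\ldots,n$. Each $a_e$ is a variable. Each $b_e$ has the form $z+c$ or $2z$, with $z$ a variable and $c\in\Nat$. Take $w_1,\ldots,w_n$ from Lemma~\ref{lem:weights}, choose $g\in\Nat$ with $Q^g>\sum_ew_e$, and put
\[ S_Q=Q^{-g}\sum_{e=1}^nw_e\bigl(Q^{-a_e}-Q^{-b_e}\bigr). \]
Then $S_Q=0$ iff all links hold. For all values of the variables we have $S_Q\in\Int[1/Q]$ and $|S_Q|<1$.

If $S_P+S_Q=0$, then $S_Q\in\Int[1/P]\cap\Int[1/Q]=\Int$, and so $S_Q=S_P=0$. By Proposition~\ref{prop:one}, the equation $S_P+S_Q=0$ is therefore solvable in $\Nat$ iff $\nu\in\mathcal H$.

The left-hand side is a rational linear combination of expressions $P^{-z}$, $zP^{-z}$, $z^2P^{-z}$, $Q^{-z}$ and $Q^{-2z}$, each in a single variable $z$. Since $M$ has type $(P,Q)$, the equation can be written as a mixed-time linear formula, which is computable from $\nu$. By Lemma~\ref{lem:system}(c), and because $q$ is fixed, the number of variables does not depend on $\nu$.
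\end{proof}

We remark that the absorbing state of $M_6$ is not responsible for this result. By Lemma~\ref{lem:chains}, the theorem also applies to some six-state chains whose transition probabilities are all positive and as close to uniform as we wish.

\subsection{A Fixed Formula}

We next move the instance from the formula into the chain, by interleaving the $k$ sequences. To ensure that each is used exactly once, we use the integers
\[ \theta_i=k(k+1)^i-\sum_{l=0}^{k-1}(k+1)^l\qquad(0\le i<k). \]
For $i_1,\ldots,i_k\in\{0,\ldots,k-1\}$, uniqueness of expansions in base $k+1$ gives
\begin{equation}\label{eq:perm}
\theta_{i_1}+\cdots+\theta_{i_k}=0\quad\text{iff}\quad i_1,\ldots,i_k\text{ are distinct}.
\end{equation}

\begin{theorem}\label{thm:formula}
There is a number $k$ such that it is undecidable, given a chain $M$ with $12k$ states and one proposition $p$, whether
\[ M\models\exists t_1\ldots t_k\,\bigl(\Pr(p(t_1))+\cdots+\Pr(p(t_k))=k/2\bigr). \]
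\end{theorem}

\begin{proof}
We reduce from the problem of Theorem~\ref{thm:chain} for $M_6$, with the same $k$. Write an instance as $\sum_{i<k}u_i(t_i)=0$, where
\[ u_i(t)=\sum_s\gamma_{is}\,(PI\cdot PT^{\,t})(s). \]
After scaling we may assume that $|\gamma_{is}|<1/k$, and hence that $|u_i(t)|<1/k$. Choose a rational $\eta>0$ such that $\eta|\gamma_{is}+\theta_i|<1/2$ for all $i$ and $s$.

The states of $M$ are triples $(s,i,b)$, consisting of a state of $M_6$, a counter modulo $k$ and a bit. The counter starts at $0$ and advances at every step. The component $s$ starts with distribution $PI$, and makes one move of $M_6$ whenever the counter returns to $0$. At each time, including time $0$, the bit is drawn afresh. It equals $1$ with probability $\frac12+\eta(\gamma_{is}+\theta_i)$, for the current values of $s$ and $i$. Let $p$ hold iff $b=1$. Then
\[ \Pr(p(kt+i))=\tfrac12+\eta\,(u_i(t)+\theta_i). \]

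The probabilities at the times $kn_j+i_j$, for $j=1,\ldots,k$, thus sum to $k/2$ iff
\[ \sum_ju_{i_j}(n_j)+\sum_j\theta_{i_j}=0. \]
The first sum has absolute value less than $1$, and the second is an integer. So the equation holds iff both sums vanish. By (\ref{eq:perm}), this can be achieved iff the given instance is solvable.
\end{proof}

\subsection{Integer Recurrences}

The other choice of sign gives the conjecture of \cite{CMP87} over the integers, even when all the sequences are equal. We do not know of an earlier proof for integer or rational sequences.

\begin{theorem}\label{thm:integer}
There is a number $k$ such that it is undecidable, given an integer linear recurrence sequence $u$, whether $u(n_1)+\cdots+u(n_k)=0$ for some $n_1,\ldots,n_k\in\Nat$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:one} with $\eps=+1$ and a fixed $B$. This time we eliminate the links by substitution. Replace $T$ and $s^{(0)}_0$ by $T'+T_0$. Each link in (L2) and (L3) says that $2^{-j}s=2^{-j'}s'$, for a variable $s$ of block $j$ and a variable $s'$ of block $j'$. In each class of variables connected by such links, choose a variable $z$ whose block number $j_0$ is least. Replace each member of the class that belongs to block $j$ by $2^{j-j_0}z$. These substitutions describe exactly the solutions of the links in $\Nat$.

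Equation (\ref{eq:main}) now has the form $\sum_{i<k}u_i(t_i)=0$, with $k$ independent of $\nu$, and it is solvable iff $\nu\in\mathcal H$. Each $u_i(t)$ is a sum of expressions $f(t)B^{2^et}$ with $f\in\Int[t]$ and $e\in\Nat$. We can therefore compute a monic $\chi\in\Int[X]$, with $\chi(0)\ne0$, whose associated recurrence is satisfied by all the $u_i$ and by the constant sequences.

Choose an integer $L>k\max_i|\theta_i|$, and define $u(kt+i)=Lu_i(t)+\theta_i$ for $0\le i<k$. This integer sequence satisfies the recurrence associated with $\chi(X^k)$. A sum of $k$ of its values has the form
\[ L\sum_ju_{i_j}(t_j)+\sum_j\theta_{i_j}. \]
By the choice of $L$, it vanishes iff both sums vanish. The result follows from (\ref{eq:perm}).
\end{proof}

\subsection{Two Decidable Variants}

Theorem~\ref{thm:chain} uses an exact equality and a transition matrix that is not diagonalizable. For chains with eigenvalues like those of $M_6$, both features are needed.

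\begin{propn}
Given a chain $M$ and a formula $\psi$, it is decidable whether $M\models\psi$ in each of the following cases.
\begin{enumerate}
\item[(a)] All eigenvalues of $PT$ are positive rationals, and $\psi$ is obtained from a mixed-time linear formula by replacing $=$ with one of $<,\le,>,\ge$.
\item[(b)] $PT$ is diagonalizable, each of its eigenvalues is $1$ or the reciprocal of a prime power, and $\psi$ is a mixed-time linear formula.
\end{enumerate}
\end{propn}

\begin{proof}
(a) Each $u_i(t)$ is a rational constant plus a sum of expressions $f(t)\lambda^t$, with $f$ a rational polynomial and $\lambda\in(0,1)$ rational. The difference $u_i(t+1)-u_i(t)$ either vanishes identically or has the sign of its dominant term from a computable point on. So we can compute the rational number $\sup_tu_i(t)$ and determine whether it is attained. Now $\sum_iu_i(t_i)>c$ is solvable iff the suprema sum to more than $c$. The weak inequality is also solvable when they sum to exactly $c$ and all are attained, and in no other case. The relations $<$ and $\le$ are symmetric.

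(b) After clearing denominators, the equation has the form $c+\sum_\ell S_\ell=0$. Here $c\in\Int$, the index $\ell$ ranges over finitely many primes, and $S_\ell$ is an integer combination of expressions $\ell^{-et_i}$ with constants $e\ge1$. In any solution each $S_\ell$ is an integer, since its denominator is both a power of $\ell$ and prime to $\ell$. Also, $|S_\ell|$ is at most the sum of the absolute values of its coefficients. The equation is therefore equivalent to a computable finite disjunction of systems $\bigwedge_\ell(S_\ell-n_\ell\,\ell^0=0)$ with $n_\ell\in\Int$.

By Lemma~\ref{lem:gap}, each conjunct holds iff its summands split into vanishing groups in which the differences between exponents obey a computable bound. Whether a group vanishes depends only on these differences. Enumerating the possibilities gives an equivalent formula of Presburger arithmetic in $t_1,\ldots,t_k$, and satisfiability of such formulas is decidable.
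\end{proof}

\section{Conclusion}\label{sec:concl}

Restricting mixed-time formulas to linear combinations of probabilities does not restore decidability. One linear equation between probabilities of atomic propositions, under a fixed number of existential time quantifiers, is undecidable on a chain with six states.

The degree cannot be reduced further, but we have not shown that the other parameters are optimal. We do not know whether fewer than six states suffice, and in particular whether linear formulas are decidable on the four-state chain of \cite{MP15}. That chain does not supply a sequence $t^2\lambda^t$, which we used to obtain addition. Our number of time variables depends on a Diophantine definition of $\mathcal H$, and we have not tried to make it small. It would be interesting to determine the least number for which the linear problem is undecidable.

\end{document}
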